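\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\tr}{{\rm Tr}\,}
\newcommand{\ii}{{\rm i}}
\newcommand{\ep}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Res}{\mathop{\rm Res}}
\newcommand{\step}[1]{\vspace{12pt}\noindent{\bf #1.}}
\newenvironment{claim}[1]{\begin{itemize}\item[~]{\bf #1:}}{\end{itemize}}

\begin{document}

\hfill Claude. Autonomous unpublished manuscript

\begin{center}
\vspace{24pt}
{\Large\bf Matrix models with prescribed genus expansions}

\vspace{24pt}
{\bf Abstract}
\end{center}

\noindent
We determine which sequences occur as the genus $h$ corrections of a Hermitian
matrix model with a given support of $s$ intervals. For the free energy
($h\ge2$), and for a multi-point resolvent at given real points to the left or
right of the support ($h\ge1$), a real sequence comes from a non-critical
real-analytic potential if and only if it is bounded by $C^h(2h)!$ for some $C$.
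The expansion can therefore terminate, and its Borel transform can have a natural
boundary. For smooth non-critical potentials that are analytic near the endpoints,
the corrections with $h\ge2$ to the resolvent can be prescribed independently,
within this bound, at $6s$ generic real points off the support, but never at
$6s+1$. The potentials are in general not polynomials.

\section{The theorems}

The genus expansion of a matrix model remembers little of the potential. The planar
two-point function knows only the support of the spectral density, and each further
order in $1/N^2$ brings in finitely many parameters. One may ask whether this
universality also restricts the expansion as a whole, by relating different orders
or by forcing a particular behaviour at large order. We show that for the free
energy, or one value of a resolvent, a known upper bound is the only restriction
among real-analytic potentials.

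Let $\phi$ be an $N\times N$ Hermitian matrix with weight $e^{-N\tr V(\phi)}$, and put
\begin{align}
Z_N(V)&=\frac1{N!}\int_{\RR^N}\prod_{a<b}(\lambda_a-\lambda_b)^2
        \prod_a e^{-NV(\lambda_a)}\,d\lambda_a ,\\
G(z_1,\ldots,z_n)&=N^{n-2}\Bigl\langle\tr\frac1{z_1-\phi}\cdots
        \tr\frac1{z_n-\phi}\Bigr\rangle_{conn}.
\end{align}
The loop equations have a formal solution $G=\sum_hN^{-2h}G_h$, with free energy
$\sum_hN^{2-2h}F_h$. We regard $F_h$ as the case $n=0$ of $G_h(z_1,\ldots,z_n)$.

Fix $x_1>\cdots>x_{2s}$ and let
\[
\sigma=\bigcup_{j=1}^s[x_{2j},x_{2j-1}],\qquad R(z)=\prod_{i=1}^{2s}(z-x_i).
\]
We call $V$ {\it regular with support $\sigma$} if it is real-analytic on $\RR$,
satisfies $\liminf_{|x|\to\infty}V(x)/\log|x|>2$, and is non-critical in the
following sense. Its equilibrium measure $\mu$ has support $\sigma$, with density
$\sqrt{|R|}$ times a positive smooth function, and the effective potential
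\begin{equation}
U(x)=V(x)-2\int\log|x-y|\,d\mu(y)-{\rm const},
\end{equation}
which vanishes on $\sigma$, is positive elsewhere. We call $V$ {\it weakly regular}
if the same holds except that $V$ is only $C^\infty$ on $\RR$ and analytic near each
$x_i$. Near the endpoints one then has $2G_0=V'-M\sqrt R$ with $M$ analytic. The
Taylor coefficients of $M$ at the $x_i$ are the {\it moments}.

For $2h-2+n>0$, the function $G_h(z_1,\ldots,z_n)$ is a universal expression in the
endpoints and $2s(3h-2+n)$ moments. This was found for $s=1$ in \cite{ajm,ackm} and
for all $s$ by Ambj\o rn and Akemann \cite{aa,ak}. The expressions make sense for
weakly regular $V$.

For $s>1$ the loop equations leave $s-1$ zero modes free. In \cite{aa,ak} they are
fixed by differentiating with the stability condition imposed, which makes the
periods around the gaps vanish. With fixed filling fractions the periods around the
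cuts vanish instead. Theorems 1 and 2 hold for either choice, and we define $G_h$
and $F_h$ precisely in (\ref{tr}) and (\ref{Fh}) below. For regular $V$ the
resolvents so defined are true asymptotic coefficients if $s=1$ \cite{bg1} or if the
filling fractions are fixed \cite{bg2}. The unconstrained integral with $s>1$ has
oscillating terms as well \cite{bde}, which we do not consider.

Call a real sequence $(c_h)$ {\it admissible} if
\begin{equation}
|c_h|\le C^h(2h)!\qquad\mbox{for some } C .
\end{equation}
Genus expansions are expected to grow at this rate \cite{shenker}, with asymptotics
governed by instantons \cite{msw}. Borot, Eynard and Giacchetto \cite{beg} proved
that $F_h$ and $G_h(z_1,\ldots,z_n)$ always obey such a bound. They also obtained
factorial lower bounds for spectral curves with non-negative amplitudes. Our main
result is the converse of their upper bound.

\begin{claim}{Theorem 1}
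Fix $\sigma$, an integer $n\ge0$ and points
$z_1,\ldots,z_n\in\RR\setminus[x_{2s},x_1]$. Let $h_0=2$ if $n=0$ and $h_0=1$
otherwise. There is a regular potential with support $\sigma$ and
\[
G_h(z_1,\ldots,z_n)=c_h\qquad\mbox{for all } h\ge h_0
\]
if and only if $(c_h)$ is admissible. Given any regular $V_0$ with support $\sigma$,
the new equilibrium measure can be taken to be the image of that of $V_0$ under a map
which fixes the $x_i$ and is arbitrarily $C^1$-close to the identity.
\end{claim}

\noindent
Here are some special cases, each valid for every support.
\begin{itemize}
\item There is a regular potential with $F_h=0$ for all $h\ge2$.
\item For given $z_1,z_2$ as above, there is a regular potential for which the
universal two-point function $G_0(z_1,z_2)$ of \cite{ajm,aa} is not corrected at any
order.
\item There is a regular potential with $F_h=(2h-2)!$ for $h=2,4,8,\ldots$ and
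$F_h=0$ for all other $h\ge2$. Its Borel transform
$\sum_{h\ge2}F_ht^{2h-2}/(2h-2)!$ has the unit circle as a natural boundary. The
series is thus not resurgent, and not Borel summable in any direction.
\item The sequence $(F_h)_{h\ge2}$ of any regular potential, with any number of
cuts, also occurs for the given support. It carries no information about the
universality class.
\end{itemize}

The class becomes visible when several observables are prescribed together. Say
that $z_1,\ldots,z_p\in\RR\setminus\sigma$ are {\it free} for a family of potentials
with support $\sigma$ if, for any $p$ admissible sequences $(c_{h,a})_{h\ge2}$, some
member of the family has $G_h(z_a)=c_{h,a}$ for all $h\ge2$ and all $a$. By
{\it generic} we mean outside a proper algebraic subset of $\RR^p$.

\begin{claim}{Theorem 2}
Let $\sigma$ consist of $s$ intervals.

(a) $4s$ generic points are free for the regular potentials.

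(b) $6s$ generic points are free for the weakly regular potentials.

(c) No $6s+1$ points are free for the weakly regular potentials, even if any fixed
finite number of orders is disregarded.

For $s=1$, parts (a) and (b) hold for all distinct points.
\end{claim}

\noindent
The count in \cite{aa} allows $6s$ new parameters per genus. By (b) it cannot be
lowered: all of them can be used independently, at all orders $h\ge2$ at once, while
the moments remain the Taylor coefficients of convergent series.

For one cut, Theorem 1 is a statement about the integral itself.

\begin{claim}{Theorem 3}
A real sequence $(c_h)_{h\ge2}$ is admissible if and only if there are a regular
potential $V$ with support $[-2,2]$ and constants $c_0,c_1$ such that, for every $H$,
\[
\log Z_N(V)=N\log2\pi-\frac1{12}\log N+\sum_{h=0}^Hc_hN^{2-2h}+O(N^{-2H}).
\]
\end{claim}

In formal moments the equations of Theorem 1 are easy to solve, since each order is
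affine in its highest moment (compare \cite{ackm}). The difficulty is to make the
solution converge and continue along the real axis. The estimate of \cite{beg} loses
an exponential factor in $h$, and we need one that loses nothing, not even a power
of $h$. Like \cite{beg} we start from Aggarwal's bound on intersection numbers
\cite{agg}. We then estimate the sum over stable graphs directly, a possibility
mentioned in \cite{beg}, in the coordinate in which the effective potential is a pure
cube. A different inverse problem, that of finding a one-cut matrix model with a
given spectral curve, is studied in \cite{cyl}.

The next section contains the proofs.

\section{Proofs}

\noindent{\bf The sum over graphs.}
Let $V$ be weakly regular. Just outside $\sigma$, $U$ equals $|x-x_i|^{3/2}$ times a
positive analytic function. Hence $U^{2/3}$ extends to a real-analytic coordinate
$v_i(x)$ near $x_i$. Its square root $u$, taken positive on the physical sheet
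outside $\sigma$, is a local coordinate on the curve $y^2=R(z)$. We have
\[
U=u^3,\qquad G_0\,dz=\tfrac12\,(dV-3u^2du),
\]
and the sheets are exchanged by $u\mapsto-u$.

Let $B$ be the symmetric bidifferential on the curve whose only singularity is the
standard double pole on the diagonal, with vanishing periods around the gaps or
around the cuts, according to the choice made in Section 1. It depends only on
$\sigma$ and is real over $\RR\setminus\sigma$. Put $\omega_{0,2}=B$, and
$\omega_{h,n}=G_h\,dz_1\cdots dz_n$ for $2h-2+n>0$. The solution of the loop
equations is the topological recursion \cite{ey1,ce,eo},
\begin{align}
\omega_{h,n+1}(z,J)&=\sum_{i}\Res_{u=0}\frac{\int_{-u}^uB(z,\cdot)}{-6u^2du}
 \Bigl(\omega_{h-1,n+2}(u,-u,J)\nonumber\\
&\qquad\qquad+{\sum}'\,\omega_{h_1,|J_1|+1}(u,J_1)\,
   \omega_{h_2,|J_2|+1}(-u,J_2)\Bigr),\label{tr}\\
F_h&=\frac1{4h-4}\sum_i\Res_{u=0}\,u^3\,\omega_{h,1},\qquad h\ge2.\label{Fh}
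\end{align}
The $i$-th residue is taken at $x_i$. The primed sum is over $h_1+h_2=h$ and
$J_1\sqcup J_2=J$, omitting terms with $\omega_{0,1}$.

Throughout, $\chi=2h-2+n$. For $n\ge1$, $\chi>0$ and odd $k_a=2d_a+1$ let
\[
A_h(k_1,\ldots,k_n)=(2/3)^\chi\,\langle\tau_{d_1}\cdots\tau_{d_n}\rangle_h
\prod_ak_a!!\,,
\]
where the bracket is the Witten--Kontsevich intersection number. This is positive if
$\sum k_a=3\chi$ and zero otherwise. We set $A_h=0$ if $n=0$ or $\chi\le0$.

Let $Q=(Q_{ij})$ be a symmetric family of power series
$Q_{ij}(u,u')=\sum Q_{ij}^{kl}u^ku'^l$, and let $\kappa_1,\ldots,\kappa_n$ be families
$\kappa_{a,i}(u)=\sum\kappa_{a,i}^ku^k$. The indices $i,j$ are called colours. Define
\begin{equation}\label{P}
P_h(Q;\kappa_1,\ldots,\kappa_n)=\sum_\Gamma\frac1{|{\rm Aut}\,\Gamma|}
\sum_{\rm labels}\ \prod_{{\rm vertices}\ v}A_{h_v}(\mathbf k_v)
\prod_{\rm edges}Q_{ij}^{kl}\prod_{{\rm legs}\ a}\kappa_{a,i}^k .
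\end{equation}
Here $\Gamma$ runs over connected stable graphs of genus $h$ with $n$ numbered legs.
The labels are a colour for each vertex and an odd $k\ge1$ for each half-edge, legs
included. The vertex $v$ has genus $h_v$, and $\mathbf k_v$ lists the labels of its
half-edges. The sum is finite and sees only odd exponents.

Now take $Q$ and $\kappa$ to be the parts odd in $u$ and $u'$ of the series defined,
for $u$ near $x_i$ and $u'$ near $x_j$, by
\[
B=\Bigl(\frac{\delta_{ij}}{(u-u')^2}+\partial_u\partial_{u'}Q_{ij}\Bigr)du\,du',
\qquad \kappa_i(u;z)\,dz=\int_0^uB(\cdot,z).
\]
The graph formula of \cite{ey2} and \cite[Section 3]{doss} states that
\begin{equation}\label{graph}
G_h(z_1,\ldots,z_n)=P_h\bigl(Q;\kappa(\cdot\,;z_1),\ldots,\kappa(\cdot\,;z_n)\bigr)
\end{equation}
for $n\ge1$, $\chi>0$. There are no dilaton leaves, because (\ref{tr}) is the local
recursion for the functions $\tilde x=u^2$, $\tilde y=-3u/4$ at every branch point.

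Formula (\ref{graph}) also holds for $n=0$, $h\ge2$. Indeed, the only polar part of
$\kappa_i^k(z)dz$ is $du/u^{k+1}$ at $x_i$. So (\ref{Fh}) gives
$(4h-4)F_h=P_h(Q;u^3)$, with $u^3$ in every colour. By the dilaton equation, a leg
with label 3 multiplies a vertex of valence $n_v$ by $2\chi_v$, where
$\chi_v=2h_v-2+n_v$, and $\sum_v2\chi_v=4h-4$. A vertex that would be unstable
without this leg does not contribute, as $A_0(3,k,l)=0$ and $h\ge2$.

In a non-zero term of (\ref{P}) the labels $k$ add up to $3\chi$. Writing
$Q^\ep(u,u')=Q(\ep u,\ep u')$ and $\kappa^\ep(u)=\kappa(\ep u)$, we get
\begin{equation}\label{hom}
P_h(Q^\ep;\kappa_1^\ep,\ldots,\kappa_n^\ep)=\ep^{3\chi}P_h(Q;\kappa_1,\ldots,\kappa_n).
\end{equation}

\step{An estimate without loss}
When $\sum k_a=3\chi$, write $A_h(\mathbf k)=(\chi-1)!\,\alpha_{h,n}\langle\mathbf d\rangle$
with
\[
\alpha_{h,n}=\frac{(2/3)^\chi\,(6h-5+2n)!!}{24^h\,h!\,(\chi-1)!}.
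\]
Aggarwal \cite[Proposition 1.2 and Theorem 1.5]{agg} proved that
$\langle\mathbf d\rangle\le(3/2)^{n-1}$, and that $\langle\mathbf d\rangle\to1$
uniformly in $\mathbf d$ as $h\to\infty$ with $n$ fixed. Directly from the definition,
\[
\frac{\alpha_{h+1,1}}{\alpha_{h,1}}
=\frac{(h+\frac12)(h^2-\frac1{36})}{h(h+1)(h-\frac12)}=1+O(h^{-2}),\qquad
\frac{\alpha_{h,n+1}}{\alpha_{h,n}}=\frac{2(6h-3+2n)}{3\chi}\in[1,4].
\]
Hence there are constants $C$ and $\delta_n>0$ with
\begin{equation}\label{A}
\delta_n\,(\chi-1)!\ \le\ A_h(k_1,\ldots,k_n)\ \le\ C\,6^n(\chi-1)!
\qquad\mbox{if }\ \textstyle\sum k_a=3\chi .
\end{equation}

Let $\|Q\|$ and $\|\kappa\|$ denote the sum of the absolute values of all
coefficients in all colours.

\begin{claim}{Lemma 1}
There is $\delta>0$ such that, for every $n\ge0$ and $\|Q\|<\delta$,
\[
\sum_{h:\ \chi>0}\frac{|P_h(Q;\kappa_1,\ldots,\kappa_n)|}{(\chi-1)!}
\le C_n\prod_a\|\kappa_a\| .
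\]
The sequence $(P_h/(\chi-1)!)_h$ is a holomorphic function of
$(Q,\kappa_1,\ldots,\kappa_n)$ on this domain, with values in $\ell^1$.
\end{claim}

\noindent{\it Proof.}
Consider the graphs of all genera with $\nu$ vertices and $e$ edges. They have
$t=2e+n$ half-edges, and $\nu\le e+1$. Number the vertices, and number and orient the
edges. The sum with weights $1/|{\rm Aut}\,\Gamma|$ becomes $1/(\nu!\,2^ee!)$ times a
sum over the ways of attaching half-edges to vertices, over the labels, and over the
genera $h_v$. The sum over genera has at most one non-zero term, because $3\chi_v$
must be the sum of the labels at $v$. This is why the summation over $h$ costs
nothing.

Fix the valences $n_v\ge1$. By (\ref{A}), the product of the vertex weights divided by
$(\chi-1)!$ is at most
\[
C^\nu6^t\,\frac{\prod_v(\chi_v-1)!}{(\sum_v\chi_v-1)!}.
\]
Raising one $\chi_v$ by 1 multiplies the fraction by $\chi_v/\sum_{v'}\chi_{v'}\le1$.
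Now $\chi_v\ge b_v:=\max(1,n_v-2)$, and $b_v\le n_v$. So the fraction is at most
$\prod_vn_v!/(b-1)!$, where $b=\sum b_v$ satisfies $0\le t-b\le2\nu$.

There are $t!/\prod n_v!$ attachments with the given valences, and
\[
\frac{t!}{(b-1)!}=\binom t{b-1}(t-b+1)!\le2^t(2\nu+1)! .
\]
There are at most $2^t$ choices of valences. These bounds do not involve the labels,
and the sum over labels of the absolute edge and leg weights is at most
$\|Q\|^e\prod\|\kappa_a\|$. The total for given $\nu,e$ is therefore at most
\[
C^\nu\,24^t\,\frac{(2\nu+1)!}{\nu!\,2^e\,e!}\,\|Q\|^e\prod_a\|\kappa_a\| .
\]
Finally $(2\nu+1)!\le2^{2\nu+1}\nu!\,(e+2)!$. Summing over $\nu\le e+1$, we see that the
graphs with $e$ edges define a polynomial map into $\ell^1$ bounded by
$C_n'K^e\|Q\|^e\prod\|\kappa_a\|$, with an absolute constant $K$. Take
$\delta=1/(2K)$. \hfill$\Box$

\vspace{12pt}
For any weakly regular potential $\|Q^\ep\|<\delta$ when $\ep$ is small. Thus Lemma 1,
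(\ref{graph}) and (\ref{hom}) recover the admissibility proved in \cite{beg}, which is
the ``only if'' part of Theorem 1.

\step{The linearized problem}
Let $\W$ be the Banach algebra of Fourier series $\psi=\sum_{m\in\mathbb Z}\psi_mw^m$
on $|w|=1$, with norm $\|\psi\|_*=\sum(1+|m|)|\psi_m|$. Let $\W_+$ consist of the
series with only powers $m\ge1$, and let $\psi_+$ be the projection of $\psi$ on
$\W_+$. For small $\gamma\in\W_+$ put
\[
f_\gamma(u)=u\sqrt{1+\gamma(u^2)},\qquad
\Lambda_\gamma(u,u')=\log\frac{f_\gamma(u)-f_\gamma(u')}{u-u'} .
\]
The divided difference of $u^k$ has norm $k$. Hence $f_\gamma$ and $\Lambda_\gamma$
depend holomorphically on $\gamma$ in the norm $\|\cdot\|$, and
$\|\Lambda_\gamma\|=O(\|\gamma\|_*)$.

\begin{claim}{Lemma 2}
Fix $n\ge0$ and odd $k_1,\ldots,k_n\ge1$, and let $m(h)=(3\chi-\sum k_a)/2$. With one
colour, define
\[
\Theta(\gamma)_h=\frac{P_h(\Lambda_\gamma;f_\gamma^{k_1},\ldots,f_\gamma^{k_n})}{(\chi-1)!}
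\qquad\mbox{for all $h$ with } m(h)\ge1 .
\]
Then $\Theta$ is holomorphic from a neighbourhood of $0$ in $\W_+$ to $\ell^1$,
$\Theta(0)=0$, and $(\Theta'(0)\gamma)_h=D_h\gamma_{m(h)}$, where $D_h/m(h)$ lies
between two positive constants.
\end{claim}

\noindent{\it Proof.}
Holomorphy follows from Lemma 1. At $\gamma=0$ the numerator is $A_h(\mathbf k)$, which
vanishes as $\sum k_a\ne3\chi$. In the direction $\gamma=w^m$, the variation of
$f_\gamma^k$ is $\frac k2u^{k+2m}$ and that of $\Lambda_\gamma$ is
$\frac12\sum_{k+l=2m}u^ku'^l$. Only graphs with at most one edge contribute, so the
variation of $P_h$ is
\begin{multline*}
\frac12\sum_ak_aA_h(k_1,\ldots,k_a+2m,\ldots,k_n)\\
+\frac14\sum_{\substack{k+l=2m\\ k,l\ {\rm odd}}}\Bigl(A_{h-1}(k,l,\mathbf k)
+\sum_{\substack{h_1+h_2=h\\ I\sqcup J=\{1,\ldots,n\}}}
A_{h_1}(k,\mathbf k_I)A_{h_2}(l,\mathbf k_J)\Bigr).
\end{multline*}
In our normalization, the $m$-th Virasoro constraint \cite{dvv,kon} is precisely the
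statement that this equals $\frac34A_h(2m+3,\mathbf k)$. That number vanishes unless
$m=m(h)$, and then it is comparable to $\chi!$ by (\ref{A}). So $D_h$ is comparable to
$\chi$, and hence to $m(h)$. \hfill$\Box$

\step{Deforming the potential}
Every $\sigma$ is the support of a regular potential. To recall the standard example,
take a polynomial $M$ of degree at most $s-1$, with positive leading coefficient,
such that $\int M\sqrt R\,dx=0$ over each gap. It has one zero in each gap and no
others. Let $V_0'$ be the polynomial part of $M\sqrt R$, and scale $M$ so that
$|M|\sqrt{|R|}/2\pi$ has mass one on $\sigma$.

From now on $V_0$ is any regular potential with support $\sigma$. Its data are written
$\mu_0,U_0,v_i,Q^0,\kappa^0$, and $X_i$ is the inverse function of $v_i$. We deform
$V_0$ by moving its equilibrium measure. Such changes of variables are used for other
purposes in \cite{shch,bfg}.

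Let $T$ be an increasing $C^\infty$ diffeomorphism of $\RR$ which fixes each $x_i$, is
analytic near each $x_i$, and has $T(x)-x$ bounded. Define $V$ by
\begin{equation}\label{VT}
V(T(x))=V_0(x)+2\int\log\frac{T(x)-T(y)}{x-y}\,d\mu_0(y).
\end{equation}
The effective potential of the measure $T_*\mu_0$ in the field $V$ is
$U_0\circ T^{-1}$. It vanishes on $\sigma$ and is positive elsewhere, so $T_*\mu_0$ is
the equilibrium measure of $V$. The growth condition and the form of the density are
preserved. Thus $V$ is weakly regular with support $\sigma$, and it is regular if $T$
is real-analytic on $\RR$.

The kernel $B$ is unchanged, and only the local coordinates move. If $u$ is the
coordinate of $V$ at $x_i$, that of $V_0$ is the odd function
\[
f_i(u)=\sqrt{v_i\circ T\circ X_i(u^2)},\qquad f_i'(0)>0 .
\]
Up to terms which (\ref{P}) does not see, the data of $V$ are therefore
\begin{equation}\label{data}
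Q_{ij}=\delta_{ij}\log\frac{f_i(u)-f_i(u')}{u-u'}+Q^0_{ij}\bigl(f_i(u),f_j(u')\bigr),
\qquad \kappa_i=\kappa^0_i\circ f_i .
\end{equation}

We need maps $T$ with nearly prescribed behaviour in small discs around the
endpoints. Let $Y(x)=R(x)^2/(1+x^2)^{2s}$. For $\psi=(\psi_1,\ldots,\psi_{2s})\in\W^{2s}$
with $\|\psi\|_*<1$, and small $r>0$, put
\begin{equation}\label{T}
T(x)=x+Y(x)\sum_{j=1}^{2s}\oint_{|\xi|=1}\frac{d\xi}{2\pi\ii}\,
\frac{r^2\xi\,X_j'(r\xi)^2\,\psi_j(\xi)}{Y(X_j(r\xi))\,\bigl(X_j(r\xi)-x\bigr)} .
\end{equation}

\begin{claim}{Lemma 3}
(i) For $|w|<1$ we have $v_i\circ T\circ X_i(rw)=rw\,(1+\gamma_i(w))$, where
$\gamma_i\in\W_+$ depends holomorphically on $\psi$ and
$\|\gamma_i-(\psi_i)_+\|_*\le Cr$. In particular $T(x_i)=x_i$ and $T'(x_i)=1$.

(ii) If the $\psi_j$ have real Fourier coefficients and vanish on the two arcs
$|\arg(\pm w)|\le\pi/12$, then $T$ is real and analytic on $\RR$, and
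$|T(x)-x|+|T'(x)-1|\le C\|\psi\|_*$ there.

The constant $C$ does not depend on $r$ or $\psi$.
\end{claim}

\noindent{\it Proof.}
(i) Put $x=X_i(rw)$ and write $T(x)-x=rw\,X_i'(rw)\,\eta_i(w)$. The function
$y(a)=Y(X_i(a))/a^2$ is analytic and non-zero near $0$. The term $j=i$ of (\ref{T})
contributes to $\eta_i$
\[
\oint\frac{d\xi}{2\pi\ii}\,\frac w\xi\,\frac{H(r\xi,rw)\,\psi_i(\xi)}{\xi-w},\qquad
H(a,b)=\frac{y(b)\,X_i'(a)^2\,(a-b)}{y(a)\,X_i'(b)\,(X_i(a)-X_i(b))}.
\]
Since $H(a,a)=1$, we have $H=1+(a-b)H_1$ with $H_1$ analytic near $(0,0)$. The 1 gives
exactly $(\psi_i)_+$. The $H_1$ term is holomorphic and $O(r)$ on $|w|\le2$, and
vanishes at $w=0$. The same holds for the terms $j\ne i$, because their integrals are
bounded and $Y(x)=r^2w^2y(rw)$. By Cauchy's estimates, $\eta_i=(\psi_i)_+ +O(r)$ in
$\W_+$, and $\eta_i$ is linear in $\psi$.

Next, $v_i(X_i(a)+X_i'(a)b)=a+b+b^2S_i(a,b)$ with $S_i$ analytic near $(0,0)$. Hence
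$\gamma_i=\eta_i+rw\,\eta_i^2\,S_i(rw,rw\eta_i)$. As $\W$ is a Banach algebra, (i)
follows.

(ii) For real $x$ and $\xi$ outside the two arcs,
$|X_j(r\xi)-x|\ge c\,(r+|x-x_j|)$. The $j$-th integral is therefore analytic on $\RR$.
It is $O(\|\psi\|_*/(r+|x-x_j|))$, and its derivative is
$O(\|\psi\|_*/(r+|x-x_j|)^2)$. The bound follows from
$|Y(x)|\le C\min(1,|x-x_j|^2)$ and $|Y'(x)|\le C|x-x_j|$. Reality follows from the
symmetry $\xi\mapsto\bar\xi$. \hfill$\Box$

\vspace{12pt}
The vanishing required in (ii) can be arranged by giving up one third of the Fourier
coefficients. Let $\theta$ be a smooth real function on the circle with
$\theta(\bar w)=\theta(w)$, equal to 1 on the arcs $|\arg(\pm w)|\le\pi/12$ and
supported in the arcs $|\arg(\pm w)|\le\pi/6$. For an integer $q$ set
\begin{equation}\label{E}
(E_qg)(w)=g(w)-\sum_{j=0}^2e^{-2\pi\ii jq/3}\,(\theta g)(e^{2\pi\ii j/3}w).
\end{equation}
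This operator is bounded on $\W$ and preserves real coefficients. The sum contains
only powers $w^m$ with $m\equiv q$ mod 3, so the other coefficients of $g$ are
unchanged. On the smaller arcs only $j=0$ contributes, so $E_qg$ vanishes there.

\step{The equations to be solved}
In each case we list the equations, give the legs orders $k_a$, and attach to each
equation a pair $(i,m)$ with $m=(3\chi-\sum k_a)/2$. We also choose an operator $E$.

For odd $k$, the differential $\kappa_i^{0,k}(z)dz$ has a single pole, of order $k+1$
at $x_i$, and it has the vanishing periods of $B$. It is odd under the exchange of
sheets, since its even part is a holomorphic differential on the sphere.

{\it Theorem 1.} By the last remark,
$\kappa_1^{0,1}(z)=L(z)/((z-x_1)\sqrt{R(z)})$ with a non-zero real polynomial $L$ of
degree at most $s-1$. The period conditions force $L$ to change sign in each gap, or in
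each cut not containing $x_1$. This accounts for all its zeros, so
\[
\beta:=\prod_{a=1}^n\kappa_1^{0,1}(z_a)\ne0 .
\]
There is one equation for each $h\ge h_0$, with legs $\kappa^0(\cdot\,;z_a)$ of orders
$k_a=1$. Its pair is $(1,\,3h-3+n)$, and $E=E_{n+1}$.

{\it Theorem 2 (a) and (b).} Let $d=2$ in (a) and $d=3$ in (b). The $2ds$ rational
functions $\kappa_i^{0,k}(z)\sqrt{R(z)}$, $k=1,3,\ldots,2d-1$, are linearly independent
because of their poles. The square matrix $(\kappa_i^{0,k}(z_a))$ is thus invertible
for generic $z_1,\ldots,z_{2ds}$. For $s=1$ the $\kappa_i^{0,k}$ span the functions
$L(z)R(z)^{-d-1/2}$ with $\deg L<2d$, so distinct points suffice.

Take the real linear combinations of the legs $\kappa^0(\cdot\,;z_a)$ whose component of
colour $j$ is
\[
\delta_{ij}u^k+O(u^{2d+1}),\qquad 1\le i\le2s,\quad k=1,3,\ldots,2d-1 .
\]
Prescribing the $G_h(z_a)$ is equivalent to prescribing the same combinations of them,
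and the new targets are again admissible. There is one equation for each $(h,i,k)$ with
$h\ge2$. It has one leg, of order $k$, and its pair is $(i,m)$ with
\[
m=3h-2,\quad 3h-3,\quad 3h-4\qquad\mbox{for}\qquad k=1,\ 3,\ 5 .
\]
We put $\beta=1$, and take $E=E_2$ in (a) and $E={\rm id}$ in (b).

In all cases distinct equations have distinct pairs, and $m\ge h\ge1$. Moreover $E$
does not change the coefficient of $w^m$ for any $m$ that occurs.

\step{Solution of the equations}
Let $\mathcal X$ be the space of $g=(g_1,\ldots,g_{2s})\in\W_+^{2s}$ in which $g_i$
contains $w^m$ only if $(i,m)$ is the pair of an equation. For small $g\in\mathcal X$
put $\psi_i=Eg_i$, define $T$ by (\ref{T}), and define $Q$ and the legs by
(\ref{data}). Let $\Psi_r(g)$ be the sequence, indexed by the equations, with entries
\[
\frac{r^m\,P_h(Q;\kappa_1,\ldots,\kappa_n)}{(\chi-1)!}
=\frac{P_h(Q^\ep;\ep^{-k_1}\kappa_1^\ep,\ldots,\ep^{-k_n}\kappa_n^\ep)}{(\chi-1)!},
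\qquad\ep=\sqrt r .
\]
The equality is (\ref{hom}). We must solve $\Psi_r(g)=y_r$, where $y_r$ has entries
$r^mc/(\chi-1)!$ and $c$ is the prescribed value. The targets are admissible and
$m\ge h\ge1$, so $y_r\to0$ in $\ell^1$ as $r\to0$.

By Lemma 3(i), $f_i(\ep u)=\ep f_{\gamma_i}(u)$ with $\gamma_i=\hat g_i+O(r)$, where
$\hat g_i=(Eg_i)_+$. The series $Q^0$ and $\kappa^0$ converge near the origin and are
odd in each variable. Hence, in the norm $\|\cdot\|$,
\[
Q_{ij}^\ep=\delta_{ij}\Lambda_{\hat g_i}+O(r).
\]
The component of colour $j$ of a rescaled leg is
$\kappa_j^{0,1}(z_a)f_{\hat g_j}+O(r)$ in Theorem 1, and
$\delta_{ij}f_{\hat g_i}^{\,k}+O(r)$ in Theorem 2. These estimates are uniform on a
small ball of $\mathcal X$ independent of $r$, on which we may assume
$\|Q^\ep\|<\delta/2$.

By Lemma 1, the $\Psi_r$ are holomorphic maps from this ball to $\ell^1$, and they
converge uniformly to a bounded map $\Psi_0$ as $r\to0$. In the limit the edges join
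equal colours, so each connected graph has one colour. In Theorem 1 the colours
$j\ne1$ have $\hat g_j=0$ and contribute multiples of $\Theta(0)=0$. In both theorems
the entry of $\Psi_0(g)$ with pair $(i,m)$ is therefore
\[
\beta\,\Theta(\hat g_i)_h ,
\]
where $\Theta$ is formed with the orders $k_a$ of that equation. By Lemma 2,
$\Psi_0(0)=0$, and $D=\Psi_0'(0)$ is diagonal: it multiplies the coefficient of $w^m$
in $g_i$ by $\beta D_h$. Since $D_h$ is comparable to $m$, $D$ is an isomorphism of
$\mathcal X$ onto $\ell^1$.

By Cauchy's estimates, $\Psi_r'\to\Psi_0'$ uniformly on a smaller ball. So there is a
fixed ball around $0$ on which
\[
g\longmapsto g-D^{-1}\bigl(\Psi_r(g)-y_r\bigr)
\]
has Lipschitz constant at most $1/2$ for all small $r$. This map moves $0$ by $o(1)$
and preserves real coefficients. Its iterates starting from $0$ converge to a real
solution $g^{(r)}$ of $\Psi_r(g)=y_r$, and $g^{(r)}\to0$ as $r\to0$.

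In Theorem 1 and Theorem 2(a), Lemma 3(ii) applies. For small $r$ it shows that $T$ is
a real-analytic diffeomorphism of $\RR$, as $C^1$-close to the identity as we wish. The
potential (\ref{VT}) is regular, and by (\ref{graph}) it has the prescribed
corrections.

In Theorem 2(b) we keep only the germs of $T$ at the $x_i$. They are real, with
$T(x)-x=O((x-x_i)^2)$. Multiplying $T(x)-x$ by a smooth cutoff at a small enough scale
around each $x_i$ gives a $C^\infty$ diffeomorphism with the same germs. The data
(\ref{data}) are unchanged, and (\ref{VT}) is weakly regular. This proves Theorem 1 and
Theorem 2(a), (b).

\step{Proof of Theorem 2(c)}
The data of any weakly regular potential with support $\sigma$ have the form
(\ref{data}), for some real odd $f_i$ with $f_i'(0)>0$. In $G_h(z)$ the labels add up
to $6h-3$, so only the coefficients of $u,u^3,\ldots,u^{6h-3}$ in the $f_i$ enter. This
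is the count $2s(3h-1)$ of \cite{aa}.

Fix $h_1$ and $6s+1$ points. The $(6s+1)(H-h_1+1)$ numbers $G_h(z_a)$, $h_1\le h\le H$,
are smooth functions of $2s(3H-1)$ real parameters. For large $H$ there are more
numbers than parameters, and the attained values have measure zero. Any other choice of
values, continued by zeros, is admissible and is not attained.

\step{Proof of Theorem 3}
Let $V$ be regular with support $[-2,2]$ and let $V_0=x^2/2$. All the potentials
$V_t=(1-t)V_0+tV$, $0\le t\le1$, are regular with this support. By \cite{bg1},
$\log(Z_N(V)/Z_N(V_0))$ has an asymptotic expansion in the powers $N^{2-2h}$, $h\ge0$,
with coefficients
\[
-\int_0^1dt\oint\frac{dz}{2\pi\ii}\,\bigl(V(z)-V_0(z)\bigr)\,G_h(z;V_t),
\]
the contour encircling the support. For $h\ge2$ the variational formula
$\partial_tF_h=-\oint\frac{dz}{2\pi\ii}\,\partial_tV_t\,G_h$ of \cite{ce,eo} identifies
this coefficient with $F_h(V)-F_h(V_0)$.

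The Gaussian integral is $Z_N(V_0)=(2\pi)^{N/2}N^{-N^2/2}\prod_{j<N}j!$. By the
asymptotics of the Barnes function, it has an expansion of the form in Theorem 3 with
coefficients $B_{2h}/(2h(2h-2))$ for $h\ge2$, where $B_{2h}$ is a Bernoulli number.
Hence $Z_N(V)$ has such an expansion with
\[
c_h=F_h(V)-F_h(V_0)+\frac{B_{2h}}{2h(2h-2)},\qquad h\ge2 .
\]
The last two terms form a fixed admissible sequence, so the claim follows from
Theorem 1 with $n=0$.

\section{Comments}

The cancellations in Theorems 1 and 2 take place at chosen points and cannot hold for
all $z$. By (\ref{graph}), the leading pole of $G_h(z)dz$ at each endpoint is
$A_h(6h-3)\,du/u^{6h-2}$. Its coefficient is of size $(2h-2)!$ whatever the potential.

Each endpoint supplies three new moments per genus. In (\ref{E}) one of the three is
spent on continuing the potential along the real axis, which is why Theorem 2(a) has
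$4s$ points. For potentials analytic on all of $\RR$ the largest number of free points
thus lies between $4s$ and $6s$. We have not determined it.

The maps (\ref{T}) are in general singular on small complex arcs near the endpoints.
We make no claim about polynomial or entire potentials, and the instanton picture of
\cite{msw} for polynomial models is not affected. Theorem 1 does show that divergence,
resurgence and Borel summability of the free energy cannot follow from real-analyticity
and non-criticality alone, although these hypotheses are enough for the universality of
\cite{ackm,aa}. The connection with moduli space that was asked for at the end of
\cite{aa}, and supplied in \cite{ey2,doss}, is what makes the construction work for any
number of cuts.

\end{document}
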